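# A Golden Section Rule for RAPTT: The Minimax-Regret Projection Dimension for Average Local Power

Claude

*Autonomous unpublished manuscript*

## Abstract

RAPTT tests the equality of two normal means in dimension $p$ by averaging the p-values of Hotelling tests on $m$ random projections to dimension $k$. The customary $k$, about half the total sample size, is tuned to a single projection. We ask which $k$ suits the average. With $N+1$ observations, we derive the local power of the permutation-calibrated test for an arbitrary common covariance matrix. We assume Haar projections, $k$ proportional to $N$, $N\le p\le N^{3/2-\epsilon}$ and $m\gg p/N$. For power averaged over mean differences of a given Mahalanobis length, we find the exact worst-case efficiency of each $k$ relative to the best dimension for the true covariance. Among fractions $k/N$ chosen without reference to the covariance or to $p$, the unique minimax choice is $(\sqrt5-1)/2$. It matches the power of any other fraction once the squared distance is multiplied by $(1+\sqrt5)/2$, whereas the fraction $1/2$ can need a factor approaching 2. We also find the minimax fraction for each limit $p/N\to\gamma\ge3$, and give a data-driven choice that keeps the level and has efficiency arbitrarily close to one.

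## 1 Introduction

Hotelling's test is unavailable when there are more variables than observations. Random projection makes it available again, but introduces a tuning parameter, the dimension of the projected data.

Let two independent samples of sizes $n_1$ and $n_2$ come from $N_p(\mu_1,\Sigma)$ and $N_p(\mu_2,\Sigma)$, with $\Sigma>0$. Put
$$
\delta=\mu_1-\mu_2,\qquad N=n_1+n_2-1,\qquad \nu=\frac{n_1n_2}{n_1+n_2}.
$$
The null hypothesis is $\mathbf H_0:\delta=0$. For a $p\times k$ matrix $R$, the projected Hotelling statistic is
$$
T_R^2=\nu(\overline X-\overline Y)'R(R'SR)^{-1}R'(\overline X-\overline Y),
$$
where $\overline X,\overline Y$ are the sample means and $S$ is the pooled covariance matrix. Its noncentrality is $\nu\Delta_R$, where $\Delta_R=\delta'R(R'\Sigma R)^{-1}R'\delta$.

Lopes et al. (2011) derived the asymptotic power of the test based on one random $R$, and proved an optimality property of $k\approx N/2$. Srivastava et al. (2016) proposed RAPTT, whose statistic is the average $\bar\theta$ of the p-values of $T^2_{R_1},\ldots,T^2_{R_m}$. They chose $k$ to minimize the critical value of the $F$ test, which gives slightly less than $N/2$ in their examples. Both their argument for this rule and their numerical check of it concern a single projection. Srivastava (2026) showed that, contrary to the original claim, the null distribution of $\bar\theta$ can depend on $\Sigma$. He calibrated it by permutation, as Thulin (2014) had done for random subspaces, and proved consistency for fixed $m$. His simulations retain the original rule for $k$.

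A related line of work adds a ridge to $S$ (Chen et al., 2011). Li et al. (2020) obtained the local power of that test when $p/N$ converges and the spectrum of $\Sigma$ is bounded and convergent, and they selected the ridge from the data. They also solved a minimax problem in which $\Sigma$ is fixed and the prior on $\delta$ varies. Its solution is the largest permitted ridge, which leads to the test of Bai and Saranadasa (1996) (referred to here as the *BS test*). Averages of randomly projected matrices are known to behave like ridge smoothers (Dereziński et al., 2020; LeJeune et al., 2024).

The question of this paper is whether $k\approx N/2$ remains the right default after the p-values are averaged. We first obtain the local power of RAPTT with no condition on the spectrum. The best $k$ turns out to depend on $\Sigma$, so we judge a default by its worst-case efficiency relative to that best $k$. Our main result evaluates this worst case exactly, for power averaged over a Mahalanobis sphere. One family of covariance matrices, with $k$ equal dominant eigenvalues, is least favorable against all competing dimensions at once. If $k/N\to c$ and $p/N\to\infty$, the worst-case efficiency is $\min\{c,\sqrt{1-c}\}$, which is largest at the golden section.

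Section 2 gives the power function. Section 3 treats the choice of $k$, and Section 4 concludes. All proofs are in the Appendix.

## 2 The Local Power of RAPTT

We use the permutation calibration throughout. A *relabeling* specifies which $n_1$ observations form the first sample. We recompute $\bar\theta$ for each relabeling, with the same projections, and reject if the fraction of values not exceeding the observed one is at most $\alpha$. This test has level $\alpha$ for every $\Sigma$. Using a growing random sample of relabelings changes the permutation p-value by $o_P(1)$ and affects none of our limits.

**Assumption 1.** *$N\to\infty$, $N\le p\le N^{3/2-\epsilon}$ for some fixed $\epsilon>0$, and $k/N$ has a limit in $(0,1)$.*

**Assumption 2.** *$R_1,\ldots,R_m$ are independent of each other and of the data, each is Haar distributed on $\{R:R'R=I_k\}$, and $mN/p\to\infty$.*

The matrix $\Sigma$ may vary with $N$ in any way. Let $\sigma_1,\ldots,\sigma_p$ be its eigenvalues. For real $l\in(0,N)$, define $\kappa(l)>0$ and $x_i(l)$ by
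$$
x_i(l)=\frac{\sigma_i}{\sigma_i+\kappa(l)},\qquad \sum_{i=1}^p x_i(l)=l,
$$
and put
$$
q(l)=\sum_{i=1}^p x_i(l)^2,\qquad e(l)=l^2\left(\frac1{q(l)}-\frac1N\right). \tag{1}
$$
Since $l^2/p\le q(l)\le l$, we have $l(1-l/N)\le e(l)\le p$.

Let $\mathbf H(\lambda)$ be the alternative
$$
\delta=(\lambda/\nu)^{1/2}\,\Sigma^{1/2}\omega,\qquad \omega\text{ uniform on the unit sphere}.
$$
Power against $\mathbf H(\lambda)$ is average power over the ellipsoid $\nu\delta'\Sigma^{-1}\delta=\lambda$, with the weighting that is invariant under linear changes of the variables. We write $\Phi$ for the standard normal distribution function and $z_\alpha$ for its upper $\alpha$ quantile.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0\le h<\infty$.*

*(a) Let $\delta$ be fixed, or random and independent of the sampling errors and the projections. If $(\nu\Delta_R/k)\sqrt{e(k)/2}\to h$ in mean square, then the power of RAPTT tends to $\Phi(h-z_\alpha)$.*

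*(b) If $(\lambda/p)\sqrt{e(k)/2}\to h$, then the power of RAPTT against $\mathbf H(\lambda)$ tends to $\Phi(h-z_\alpha)$.*

For a single projection, the formula of Lopes et al. (2011) has $k(1-k/N)$ in place of $e(k)$. That quantity is largest at $N/2$ for every $\Sigma$. Averaging changes this. For example, $\Sigma=I$ gives $e(k)=p-k^2/N$, which decreases in $k$.

In the regime of Li et al. (2020), the expression in (b) agrees with their power formula for the ridge $\kappa(k)(1-k/N)$ and a prior covariance proportional to $\Sigma$. The inequalities for $e$ proved below therefore apply to their formula too.

## 3 Choice of $k$

### 3.1 Worst-Case Efficiency

By Theorem 1(b), $\sqrt{e(k)/e(l)}$ is the asymptotic ratio of the squared distances at which dimensions $l$ and $k$ reach the same power. Define the worst-case efficiency of $k$ by
$$
\mathcal E(k)=\inf_{\Sigma>0}\ \inf_{0<l<N}\sqrt{e(k)/e(l)}.
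$$
Let $\Sigma_L$ have $k$ eigenvalues equal to $L$ and the rest equal to 1. Put
$$
e^*(l)=\begin{cases}k-l^2/N,& l\le k,\\[2mm] l^2\left[\left\{k+\dfrac{(l-k)^2}{p-k}\right\}^{-1}-\dfrac1N\right],& l\ge k.\end{cases}
$$

**Theorem 2.** *Let $1\le k<N\le p$ be integers, $c=k/N$ and $\gamma=p/N$.*

*(a) For every $l\in(0,N)$,*
$$
\inf_{\Sigma>0}\frac{e(k)}{e(l)}=\frac{k(1-c)}{e^*(l)},
$$
*and the infimum is approached by $\Sigma_L$ as $L\to\infty$.*

*(b) We have $\mathcal E(k)^2\ge\min\{1-c,\ c^2\}$. If $\gamma>1$, then*
$$
\mathcal E(k)^2\le\min\left\{1-c,\ \frac{c\{1+(\gamma-2)c\}}{\gamma-1}\right\}, \tag{2}
$$
*with equality when $c(\gamma-1)\ge1$.*

*(c) Suppose that $N\to\infty$ and $p/N$ has a limit $\gamma\in[3,\infty]$. Put*
$$
c_\gamma=\frac{2(\gamma-1)}{\gamma+\sqrt{5\gamma^2-12\gamma+8}},\qquad c_\infty=\frac{\sqrt5-1}{2}.
$$
*Then $\max_k\mathcal E(k)\to\sqrt{1-c_\gamma}$, and $\mathcal E(k)$ has this limit if and only if $k/N\to c_\gamma$.*

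The two terms in (2) describe opposite losses. Under $\Sigma_L$ with $L$ large, each projection to dimension $k$ sees essentially the same $k$ dominant components, so averaging gains nothing. A smaller dimension would avoid estimating a $k\times k$ covariance matrix that is in fact spherical. A larger dimension would also reach the signal in the other $p-k$ components.

### 3.2 The Golden Section

Theorems 1 and 2 combine into a statement about rejection probabilities. Let $K(c)=1/\min\{c,\sqrt{1-c}\}$.

**Corollary 1.** *Let Assumptions 1 and 2 hold for two sequences of dimensions $k$ and $l$, with $k/N\to c$. Suppose $(\lambda/p)\sqrt{e(l)/2}\to h\in(0,\infty)$, so that dimension $l$ has limiting power $\beta=\Phi(h-z_\alpha)$ against $\mathbf H(\lambda)$. Then dimension $k$ has power at least $\beta-o(1)$ against $\mathbf H(K(c)\lambda)$. With any smaller constant in place of $K(c)$, this fails for some $p$, $\Sigma$ and $l$. The unique minimizer of $K$ is $c_\infty$, and*
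$$
K(c_\infty)=\frac{1+\sqrt5}{2},\qquad K(1/2)=2.
$$

Table 1 evaluates the formulas. The minimax fraction is already near the golden section at moderate $p/N$.

**Table 1.** Minimax fraction and worst-case efficiencies.

| $p/N$ | 3 | 5 | 10 | $\infty$ |
|---|---|---|---|---|
| $c_\gamma$ | 0.562 | 0.591 | 0.606 | 0.618 |
| $\mathcal E$ at $k/N=c_\gamma$ | 0.662 | 0.640 | 0.628 | 0.618 |
| $\mathcal E$ at $k/N=1/2$ | 0.612 | 0.559 | 0.527 | 0.500 |

For $p=1000$ and $n_1=n_2=70$, Srivastava et al. (2016) used $k=62$. Equality in (2) gives $\mathcal E(62)=0.49$ and $\mathcal E(84)=0.63$.

### 3.3 Choice of $k$ from the Data

The loss in Theorem 2 can be made arbitrarily small by estimating $e$, as Li et al. (2020) did for their criterion. Let $g_1,\ldots,g_N$ be the nonzero eigenvalues of the scatter matrix of all the observations about their grand mean. Define
$$
\hat e(k)=\frac{k^2(1-k/N)^2}{\sum_{i=1}^N(\hat x_i-k/N)^2},\qquad \hat x_i=\frac{g_i}{g_i+\hat t},
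$$
where $\hat t$ solves $\sum_i\hat x_i=k$. Fix an even $J\ge6$ and let $k_j=\lfloor jN/J\rfloor$ for $1\le j<J$. Let $\hat k$ be the $k_j$ that maximizes $(1-U_j/J)\hat e(k_j)$. Here the $U_j$ are auxiliary independent uniform variables on $(0,1)$, which break near ties.

**Theorem 3.** *Let $J\le N\le p$. RAPTT with dimension $\hat k$ has level $\alpha$ in finite samples. Suppose Assumptions 1 and 2 hold for the $k_j$, and $(\lambda/p)\sup_l\sqrt{e(l)/2}\to h<\infty$. Then its power against $\mathbf H(\lambda)$ is at least $\Phi(h\sqrt{1-5/J}-z_\alpha)-o(1)$.*

### 3.4 Spherical Alternatives

Lopes et al. (2011) take the direction of $\delta$ to be uniform in the Euclidean sense. For this weighting, increasing $k$ can cost only a little. Put
$$
f(l)=\frac{(1-l/p)^2\,e(l)}{l^2\kappa(l)^2}.
$$

**Theorem 4.** *(a) Let Assumptions 1 and 2 hold, and let the condition number of $\Sigma$ be $o(\sqrt N)$. Let $\delta$ be uniform on a sphere centered at 0, with $\nu\|\delta\|^2\sqrt{f(k)/2}\to h<\infty$. Then the power of RAPTT tends to $\Phi(h-z_\alpha)$.*

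*(b) For every $\Sigma>0$ and $p\ge N$, the function $f(l)/\{1-l^2/(Np)\}$ is nondecreasing on $(0,N)$. It tends to $1/\operatorname{tr}\Sigma^2$ as $l\to0$, and it is constant when $\Sigma\propto I$.*

Thus, under the conditions of (a) and for $p\ge3N$, moving from $N/2$ to the golden section raises the required squared distance by at most 2.5%. The possible gain in $f$ is unbounded. Indeed, if $r$ eigenvalues equal $L$, the rest equal 1 and $k<r<l$, then $f(k)/f(l)\to0$ as $L\to\infty$. In particular, no fixed fraction has positive worst-case efficiency for this weighting.

Under their own conditions, the BS test and the test of Chen and Qin (2010) have the power in (a) with $1/\operatorname{tr}\Sigma^2$ in place of $f(k)$. Where both formulas hold, (b) shows that the efficiency of RAPTT relative to those tests is at least $\sqrt{1-k^2/(Np)}$, with equality at $\Sigma=I$.

## 4 Conclusion

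Averaging over projections changes the problem of choosing their dimension. For average local power on a Mahalanobis sphere, under Assumptions 1 and 2, the minimax default is the golden section of the sample size. The comparison is among RAPTTs of different dimensions, not among all tests. The power statements are asymptotic, and we have not studied their finite-sample accuracy. They do not cover the sparse projections also proposed by Srivastava et al. (2016).

## Appendix

Only the column span of $R$ matters, so we take its entries to be independent $N(0,1)$. We write $\bar\Phi=1-\Phi$, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $E_R$ for expectation over $R$ alone. Put
$$
c=\frac kN,\qquad s=\frac{\sqrt{2k(1-c)}}{N},\qquad \rho=\frac{k(1-c)}{e(k)}.
$$
The bounds following (1) give $k(1-c)/p\le\rho\le1$. Under Assumptions 1 and 2, therefore,
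$$
\rho^{-1}=O(N^{1/2-\epsilon}),\qquad N^{-1/4}+m^{-1/2}=o(\sqrt\rho). \tag{3}
$$

Expressing the centered data in an orthonormal basis of $\mathbf 1^\perp$ gives the $N\times p$ matrix
$$
W=W_0+\sqrt\nu\,u_0\delta',\qquad W_0=Z\Sigma^{1/2}.
$$
Here $Z$ has independent $N(0,1)$ entries and $u_0$ is the unit vector contrasting the two samples. A relabeling replaces $u_0$, in the test statistic, by another unit vector $u$. For a uniformly random relabeling, exchangeability gives $Euu'=I/N$.

Let $P_R$ and $P_R^0$ be the orthogonal projectors onto the column spans of $WR$ and $W_0R$. The Sherman–Morrison formula gives $T_R^2/(N-1+T_R^2)=u'P_Ru$. The p-value $\theta_R(u)$ is thus the upper tail at $u'P_Ru$ of a variable $B\sim\mathrm{Beta}(k/2,(N-k)/2)$. Define
$$
b_R(u)=(u'P_Ru-c)/s,\qquad b_R^0(u)=(u'P^0_Ru-c)/s.
$$
For $y=c+sz\in[0,1]$, the Berry–Esseen theorem applied to $(1-y)\chi^2_k-y\chi^2_{N-k}$ gives, uniformly,
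$$
P(B>y)=\bar\Phi\big(z/\sqrt{1+2z^2/N}\big)+O(N^{-1/2})=\bar\Phi(z)+O(N^{-1/2}).
$$
Hence, uniformly,
$$
\theta_R(u)=\bar\Phi(b_R(u))+O(N^{-1/2}). \tag{4}
$$
Finally, put
$$
A=E_RP_R^0,\qquad \bar b(u)=\frac{u'Au-c}{s},\qquad \hat\rho=\frac{\|A-cI\|_F^2}{k(1-c)}\in[0,1].
$$

The first lemma is a form of the ridge approximation of Dereziński et al. (2020) and LeJeune et al. (2024). We prove it because we need an error bound that holds for every spectrum.

**Lemma 1.** *Let $\Gamma=\operatorname{diag}(g_1,\ldots,g_d)>0$, let $R$ be a $d\times k$ standard Gaussian matrix with $1\le k<d$, and let $\Pi$ be the projector onto the span of $\Gamma^{1/2}R$.*

*(a) If $0\le M\le I$, then $\operatorname{Var}(\operatorname{tr}M\Pi)\le k/4$.*

*(b) $E\Pi=\operatorname{diag}(y_i)$ with $\sum_i|y_i-x_i|\le3\sqrt k$, where $x_i=g_i/(g_i+t)$ and $t$ solves $\sum_ix_i=k$.*

**Proof.** *Part (a).* Given all but one column of $R$, $\Pi$ is a fixed projector plus a projector of rank one. So $\operatorname{tr}M\Pi$ ranges over an interval of length at most 1. The Efron–Stein inequality gives (a).

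*Part (b).* Changing the signs of rows of $R$ shows that $E\Pi$ is diagonal. Rotating rows $i\ne j$ of $R$ through an angle $\varphi$ preserves its law. It multiplies $\Gamma^{1/2}R$ on the left by $e^{\varphi V}$, where $V=aE_{ij}-a^{-1}E_{ji}$, $a=\sqrt{g_i/g_j}$, and $E_{ij}$ is a matrix unit. The derivative of $\Pi$ along this flow is $(I-\Pi)V\Pi+\Pi V'(I-\Pi)$. It is bounded, so it has mean zero. Its $(i,j)$ entry gives
$$
g_iE\{(1-\Pi_{ii})\Pi_{jj}-\Pi_{ij}^2\}=g_jE\{\Pi_{ii}(1-\Pi_{jj})-\Pi_{ij}^2\}.
$$
Multiply by $(1-x_i)(1-x_j)/t$ and use $g_i(1-x_i)/t=x_i$. Then sum over $i\in\mathcal I=\{i:y_i>x_i\}$ and $j\in\mathcal J=\{j:y_j<x_j\}$. The result is
$$
E(Y_3Y_4)-E(Y_1Y_2)=\sum_{\mathcal I\times\mathcal J}(x_j-x_i)E\Pi_{ij}^2\le k,
$$
where
$$
Y_1=\sum_{\mathcal I}x_i(1-\Pi_{ii}),\quad Y_2=\sum_{\mathcal J}(1-x_j)\Pi_{jj},\quad Y_3=\sum_{\mathcal I}(1-x_i)\Pi_{ii},\quad Y_4=\sum_{\mathcal J}x_j(1-\Pi_{jj}).
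$$
These four variables are nonnegative, and by (a) each has variance at most $k/4$. Since $\sum y_i=\sum x_i$, both $EY_3-EY_1$ and $EY_4-EY_2$ equal $\tau=\frac12\sum|y_i-x_i|$. Therefore
$$
\tau^2\le EY_3\,EY_4-EY_1\,EY_2\le 3k/2.\qquad\square
$$

**Lemma 2.** *Under Assumption 1, $\hat\rho/\rho\to1$ in probability. Also $\hat e(k)/e(k)\to1$ in probability, whatever $\delta$ is.*

**Proof.** Let $G_0=Z\Sigma Z'$ and $D_r(t)=\operatorname{tr}\{G_0(G_0+tI)^{-1}\}^r$ for $r=1,2$. Define $\kappa_t$ and $D(t)$ by the equations of Marchenko and Pastur (1967),
$$
D(t)=\sum_i\frac{\sigma_i}{\sigma_i+\kappa_t},\qquad D(t)+\frac t{\kappa_t}=N. \tag{5}
$$
We may take $\Sigma$ diagonal. Apply Lemma 1(b) to $\Gamma=\Sigma\oplus(t/L)I_L$, with $N$ Gaussian columns. The first $p$ diagonal entries of $\Pi$ sum to $\operatorname{tr}G_0(G_0+t\tilde Z\tilde Z'/L)^{-1}$, where $\tilde Z$ is $N\times L$ standard Gaussian. Letting $L\to\infty$, bounded convergence gives
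$$
\sup_{t>0}|ED_1(t)-D(t)|\le3\sqrt N. \tag{6}
$$

Let $\partial$ denote differentiation in $\log t$. As a function of $\log t$, $D_1$ is a sum of $N$ translates of one logistic function. Hence $|\partial^jED_1|\le C_jN$, with $C_j$ depending only on $j$. The same bounds hold for $D$. To see this, replace $(\Sigma,N)$ by $(\Sigma\otimes I_L/L,\ LN)$, which multiplies $D$ by $L$. By (6), $D$ is then a uniform limit of functions that obey all these derivative bounds.

Kolmogorov's inequality on the line states that $\|\phi'\|_\infty\le C'_j\|\phi\|_\infty^{1-1/j}\|\phi^{(j)}\|_\infty^{1/j}$. Apply it to $ED_1-D$ with a fixed $j\ge1/\epsilon$. Since $D_2=D_1+\partial D_1$, we obtain
$$
ED_2=D+\partial D+O(N^{(1+\epsilon)/2}).
$$

By eigenvalue interlacing, compressing $G_0$ to a hyperplane lowers $D_r(t)$ by an amount in $[0,1]$. The Efron–Stein inequality over the rows of $Z$ therefore gives $\operatorname{Var}D_r(t)\le N/4$. Moreover, $WW'$ and $G_0$ have the same compression to $u_0^\perp$, so replacing $G_0$ by $WW'$ changes $D_r(t)$ by at most 1.

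Take $t_k=\kappa(k)(N-k)$ and write $q=q(k)$. Equation (5) and its derivative give
$$
D(t_k)=k,\qquad \partial D(t_k)=-\frac{(k-q)(N-k)}{N-q}.
$$
These two numbers sum to $k^2/N+k(1-c)\rho$. Thus, for either $G_0$ or $WW'$,
$$
D_1(t_k)=k+O_P(\sqrt N),\qquad D_2(t_k)=k^2/N+k(1-c)\rho+O_P(N^{(1+\epsilon)/2}).
$$
Let $\hat t$ solve $D_1(\hat t)=k$. Changing $t_k$ to $\hat t$ moves all the terms of $D_1$ in the same direction. Hence $|D_2(\hat t)-D_2(t_k)|\le2|D_1(t_k)-k|$, and by (3),
$$
D_2(\hat t)-k^2/N=k(1-c)\rho\,\{1+o_P(1)\}.
$$
For $WW'$, the left side is the denominator of $\hat e(k)$. For $G_0$, it differs from $\|A-cI\|_F^2$ by at most $6\sqrt k$. This last bound follows from Lemma 1(b), because given $W_0$ the columns of $W_0R$ are independent $N(0,G_0)$. $\square$

The next lemma shows that the average p-value is nearly a monotone function of one quadratic form.

**Lemma 3.** *Under Assumption 1, uniformly over fixed unit vectors $u$ and real $\eta$,*
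$$
E\left|E_R\bar\Phi(b_R^0(u)+\eta)-\bar\Phi\left(\frac{\bar b(u)+\eta}{\sqrt{2-\hat\rho}}\right)\right|=O(N^{-1/4}).
$$

**Proof.** The law of $G_0$ is orthogonally invariant. Condition on its eigenvalues and work in its eigenbasis. Then $A$ is fixed, and $u$ may be written as $\xi/\|\xi\|$ with $\xi\sim N(0,I_N)$. Let $\Pi_1,\Pi_2$ be independent copies of $P_R^0$ in this basis. They are independent of $\xi$. Put $\Pi_3=A$ and
$$
M_i=\frac{\Pi_i-cI}{\sqrt{2k(1-c)}},\qquad F_i=\xi'M_i\xi\qquad(i=1,2,3).
$$
The variables $b_R^0(u)$ and $\bar b(u)$ are $F_1$ and $F_3$ multiplied by $N/\|\xi\|^2$. Dropping this factor costs $O(N^{-1/2})$ in $L^1$.

Let $\Psi(z)=\bar\Phi((z+\eta)/\sqrt{2-\hat\rho})$ and
$$
\phi(z_1,z_2,z_3)=\{\bar\Phi(z_1+\eta)-\Psi(z_3)\}\{\bar\Phi(z_2+\eta)-\Psi(z_3)\}.
$$
The mean square of $E_R\bar\Phi(F_1+\eta)-\Psi(F_3)$ is $E\phi(F)$. It remains to show that this is $O(N^{-1/2})$.

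Let $Y_3\sim N(0,\hat\rho)$, and obtain $Y_1,Y_2$ by adding independent $N(0,1-\hat\rho)$ variables to $Y_3$. Given $Y_3$, the two factors of $\phi(Y)$ are independent and centered, so $E\phi(Y)=0$. Let $C$ be the covariance matrix of $Y$.

We use the standard Gaussian interpolation (Nourdin and Peccati, 2012, Chapter 6). Differentiate $E\phi(\sqrt tF+\sqrt{1-t}\,Y)$ in $t$, and integrate by parts in $\xi$ and $Y$, using $\operatorname{tr}M_i=0$. This gives
$$
|E\phi(F)-E\phi(Y)|\le\frac12\sum_{i,j}\|\partial_{ij}\phi\|_\infty\,E|2\xi'M_iM_j\xi-C_{ij}|.
$$
Given the $M_i$, the variable $2\xi'M_iM_j\xi$ has mean $2\operatorname{tr}M_iM_j$ and variance at most $8\|M_iM_j\|_F^2=O(1/N)$. For $i=j$ this mean is $C_{ii}$. For $i\ne j$ it is $(\operatorname{tr}\Pi_i\Pi_j-k^2/N)/\{k(1-c)\}$, which has expectation $\hat\rho=C_{ij}$ and, by Lemma 1(a), variance $O(1/N)$. None of these bounds depends on the eigenvalues of $G_0$. $\square$

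**Proof of Theorem 1.**

*Part (a).* Put $\eta=h\sqrt\rho$, $\lambda_R=\nu\Delta_R$ and $\eta_R=(1-c)\lambda_R/(Ns)$. The hypothesis says that $\|\eta_R-\eta\|_2=o(\sqrt\rho)$. In particular, $E\lambda_R^2=O(N)$.

We first find the effect of $\delta$ on the observed statistic. We have $WR(R'\Sigma R)^{-1/2}=\tilde Z+u_0a'$, where $\|a\|^2=\lambda_R$ and $\tilde Z$ is $N\times k$ standard Gaussian, independent of $a$. Let $z=\tilde Z'u_0$ and $V=\tilde Z'(I-u_0u_0')\tilde Z$. These are independent, and $V$ is Wishart with $N-1$ degrees of freedom. Then
$$
u_0'P_Ru_0=\frac{H_a}{1+H_a},\qquad u_0'P^0_Ru_0=\frac{H_0}{1+H_0},\qquad H_a=(z+a)'V^{-1}(z+a).
$$
We use three standard Wishart facts: $H_0\sim\chi^2_k/\chi^2_{N-k}$; given $a$, $a'V^{-1}a\sim\lambda_R/\chi^2_{N-k}$; and $EV^{-2}=O(N^{-2})I$. They give
$$
\Big\|H_0-\frac c{1-c}\Big\|_2+\|H_a-H_0\|_2=O(N^{-1/2}),\qquad \Big\|H_a-H_0-\frac{\lambda_R}{N-k}\Big\|_2=O(N^{-3/4}).
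$$
The function $y/(1+y)$ has derivative $(1-c)^2$ at $c/(1-c)$, and its second derivative is bounded on $[0,\infty)$. Taylor's formula and division by $s$ give
$$
E|b_R(u_0)-b^0_R(u_0)-\eta_R|=O(N^{-1/4}). \tag{7}
$$

Now let $u$ come from a random relabeling. The spans of $WR$ and $W_0R$ share a subspace of dimension $k-1$, so $P_R-P_R^0$ has trace norm at most 2. Since $Euu'=I/N$,
$$
E|b_R(u)-b_R^0(u)|\le\frac2{Ns}=O(N^{-1/2}). \tag{8}
$$

For either $u$ or $u_0$, the average $\bar\theta$ differs from $E_R\theta_R$ by $O_P(m^{-1/2})$. Apply the same decreasing transformation for all labelings:
$$
\mathcal S(u)=\sqrt{(2-\hat\rho)/\hat\rho}\ \bar\Phi^{-1}(\bar\theta(u)).
$$
The variables $\bar b(u)$ and $\bar b(u_0)+\eta$ are $O_P(1)$, and $\bar\Phi^{-1}$ is locally Lipschitz. So (3), (4), (7), (8) and Lemmas 2 and 3 yield
$$
\mathcal S(u_0)=\frac{\bar b(u_0)}{\sqrt{\hat\rho}}+h+o_P(1),\qquad \mathcal S(u)=\frac{\bar b(u)}{\sqrt{\hat\rho}}+o_P(1).
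$$

Here $\bar b(u)/\sqrt{\hat\rho}=Nu'Mu/\sqrt2$, with $M=(A-cI)/\|A-cI\|_F$. The matrix $M$ has trace 0, Frobenius norm 1, and operator norm at most $\{k(1-c)\hat\rho\}^{-1/2}=o_P(1)$. Condition on the eigenvalues of $G_0$ and use its eigenbasis, as in Lemma 3. Lyapunov's theorem gives $\xi'M\xi/\sqrt2\Rightarrow N(0,1)$, and hence $\mathcal S(u_0)\Rightarrow N(h,1)$.

Let $u,\tilde u$ come from independent relabelings, so that $E(u'\tilde u)^2=1/N$. By Gram–Schmidt we can represent them in the eigenbasis as
$$
\sqrt Nu=\{1+o_P(1)\}\xi,\qquad \sqrt N\tilde u=\{1+o_P(1)\}\tilde\xi+o_P(1)\xi,
$$
with scalar coefficients and independent standard Gaussian $\xi,\tilde\xi$. Since $\xi'M\tilde\xi=O_P(1)$, it follows that $(\mathcal S(u),\mathcal S(\tilde u))\Rightarrow N(0,I_2)$.

We finish with the argument of Hoeffding (1952). At each point $y$, the permutation distribution function of $\mathcal S$ has mean tending to $\Phi(y)$ and second moment tending to $\Phi(y)^2$. It therefore converges to $\Phi$ in probability, and uniformly because $\Phi$ is continuous. The permutation p-value is thus $\bar\Phi(\mathcal S(u_0))+o_P(1)$, which proves (a).

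*Part (b).* Given $R$, the ratio $\nu\Delta_R/\lambda$ has the $\mathrm{Beta}(k/2,(p-k)/2)$ law. Its mean is $k/p$, and its squared coefficient of variation is at most $2/k$. Hence (a) applies. $\square$

**Proof of Theorem 2.**

*Part (a).* Since $dx_i/d\log\kappa=-x_i(1-x_i)$,
$$
q'(l)=\frac{2\sum x_i^2(1-x_i)}{l-q}.
$$
The Cauchy–Schwarz inequality gives $(l-q)^2\le(p-l)\sum x_i^2(1-x_i)$ and $q^2\le l\sum x_i^3$. Consequently
$$
\frac{2(l-q)}{p-l}\le q'(l)\le\frac{2q}{l}. \tag{9}
$$

Suppose $l\le k$. By the upper bound in (9), $l^2/q(l)$ is nondecreasing. With $d=k^2/q(k)\ge k$, this gives
$$
\frac{e(k)}{e(l)}\ge\frac{d-k^2/N}{d-l^2/N}\ge\frac{k-k^2/N}{k-l^2/N},
$$
as required.

Suppose $l>k$. For $0\le r\le k$, define
$$
Q(l,r)=r+\frac{(l-r)^2}{p-r}.
$$
Then $0<Q\le l$, and
$$
\partial_lQ=\frac{2(l-Q)}{p-l},\qquad \partial_rQ=\frac{(p-l)^2}{(p-r)^2}.
$$
Since $Q(k,0)=k^2/p$ and $Q(k,k)=k$, there is an $r_0$ with $Q(k,r_0)=q(k)$. By the lower bound in (9), $\{q(l)-Q(l,r_0)\}/(p-l)^2$ is nondecreasing in $l$. So $q(l)\ge Q(l,r_0)$. With $\psi(y)=\log\{y/(N-y)\}$, we get
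$$
\frac{e(k)}{e(l)}=\frac{k^2}{l^2}\exp\{\psi(q(l))-\psi(q(k))\}\ge\frac{k^2}{l^2}\exp\{\psi(Q(l,r_0))-\psi(Q(k,r_0))\}. \tag{10}
$$
We claim that the right side is smallest at $r_0=k$. We have
$$
\partial_r\psi(Q)=\frac{N(p-l)^2}{(p-r)^2Q(N-Q)},\qquad
\partial_l\log\partial_r\psi(Q)=-\frac{2\{(l-Q)^2+l(N-l)\}}{(p-l)Q(N-Q)}<0.
$$
Hence $\psi(Q(l,r))-\psi(Q(k,r))$ decreases in $r$, which proves the claim. At $r_0=k$, the right side of (10) equals $k(1-c)/e^*(l)$.

Finally, consider $\Sigma_L$ as $L\to\infty$. For $l\le k$, the first $k$ of the $x_i(l)$ tend to $l/k$ and the rest to 0. For $l>k$, the first $k$ tend to 1 and the rest to $(l-k)/(p-k)$. Thus $e(l)\to e^*(l)$ for every $l$, and $e^*(k)=k(1-c)$.

*Part (b).* By (a), $\mathcal E(k)^2=k(1-c)/\sup_le^*(l)$. On $(0,k]$ the supremum of $e^*$ is $k$. On $[k,N)$ we have $e^*(l)\le N^2(1/k-1/N)=k(1-c)/c^2$. This proves the lower bound. For $\gamma>1$, substitution gives
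$$
\frac{k(1-c)}{e^*(N)}=\frac{c\{1+(\gamma-2)c\}}{\gamma-1},
$$
which proves (2). With $Q=Q(l,k)$, the derivative of $e^*$ on $(k,N)$ has the sign of
$$
Q(p-l)(N-Q)-Nl(l-Q).
$$
If $c(\gamma-1)\ge1$, then $Q(p-l)\ge k(p-N)\ge N^2\ge Nl$. So $e^*$ is nondecreasing on $[k,N]$, and equality holds in (2).

*Part (c).* The right side of (2) is continuous on $(c,\gamma)\in[0,1]\times[2,\infty]$, with second term $c^2$ at $\gamma=\infty$. Its first term strictly decreases in $c$, and its second strictly increases. Its unique maximizer is therefore the point at which they agree, which is $c_\gamma$. For $\gamma\ge3$, the second term is below the first at $c=1/2$. Hence $c_\gamma>1/2$, and equality holds in (2) in a neighborhood of $(c_\gamma,\gamma)$. The assertion follows. $\square$

**Proof of Corollary 1.** Apply Theorem 2(b) to both $k$ and $l$. It shows that $K(c)\sqrt{e(k)/e(l)}$ is bounded and has lower limit at least 1. Theorem 1(b), applied along convergent subsequences, gives the power bound.

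For sharpness, take $p=\lfloor N^{5/4}\rfloor$, $l=\lfloor c'N\rfloor$ and $\Sigma=\Sigma_L$, with $L$ growing sufficiently fast. By Theorem 2(a), $e(k)/e(l)$ tends to $(c-c^2)/(c-c'^2)$ if $c'<c$, and to $(c/c')^2$ if $c'>c$. These limits approach $1-c$ and $c^2$ as $c'$ approaches 0 and 1. Theorem 1(b) then rules out any constant below $K(c)$. The minimum of $K$ occurs where $c^2=1-c$. $\square$

**Proof of Theorem 3.** The eigenvalues $g_i$ do not depend on the labels. Given the unlabeled observations, the $U_j$ and the projections, the labeling is still uniform under $\mathbf H_0$. So the level is preserved.

Let $k^\circ$ be the $k_j$ that maximizes $(1-U_j/J)e(k_j)$. The variables $\log(1-U_j/J)$ are independent with bounded densities, so Lemma 2 implies $P(\hat k=k^\circ)\to1$.

If $l\le k_{J/2}$, let $k$ be the smallest grid point not below $l$. Theorem 2(a) gives $e(k)/e(l)\ge1-4(k-l)/N$. If $l>k_{J/2}$, let $k$ be the largest grid point not above $l$. Then $e(k)/e(l)\ge(k/l)^2$, because $q$ increases. In both cases the ratio is at least $1-4/J-o(1)$, uniformly in $l$. Hence
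$$
e(k^\circ)\ge\{1-5/J-o(1)\}\sup_le(l).
$$
Since $k^\circ$ is independent of the data, Theorem 1(b) applied along subsequences completes the proof. $\square$

**Proof of Theorem 4.**

*Part (a).* Let $\Pi$ be the projector onto the span of $\Sigma^{1/2}R$, and put $M=\Sigma^{-1/2}\Pi\Sigma^{-1/2}$. Then $\Delta_R=\|\delta\|^2\omega'M\omega$ with $\omega$ uniform on the unit sphere. Given $R$, $\omega'M\omega$ has mean $\operatorname{tr}M/p$ and variance at most $2\operatorname{tr}M^2/p^2\le2k/(p\sigma_{\min})^2$. By Lemma 1,
$$
\Big\|\operatorname{tr}M-\sum_i\frac{x_i(k)}{\sigma_i}\Big\|_2=O\Big(\frac{\sqrt k}{\sigma_{\min}}\Big),\qquad\text{while}\qquad \sum_i\frac{x_i(k)}{\sigma_i}=\frac{p-k}{\kappa(k)}\ge\frac k{\sigma_{\max}}.
$$
So the ratio of $\Delta_R$ to $\|\delta\|^2(1-k/p)/\kappa(k)$ tends to 1 in mean square, and Theorem 1(a) applies.

*Part (b).* Put $w=l-q(l)$, so that $0<w\le l(p-l)/p$ and $d\log\kappa/dl=-1/w$. By the upper bound in (9),
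$$
\frac12\frac{d\log f}{dl}\ge\frac1w-\frac1{p-l}-\frac{N}{l(N-l+w)}.
$$
The right side decreases in $w\in(0,l]$, because $(N-l+w)/w\ge N/l\ge1$. At $w=l(p-l)/p$ it equals
$$
-\frac{l}{Np-l^2}=\frac12\frac d{dl}\log\Big(1-\frac{l^2}{Np}\Big).
$$
This proves monotonicity. Every step is an equality when $\Sigma\propto I$. As $l\to0$, we have $\kappa\to\infty$ and $\kappa^2q\to\operatorname{tr}\Sigma^2$, which gives the limit. $\square$

## References

Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. *Statistica Sinica*, 6:311–329.

Chen, L. S., Paul, D., Prentice, R. L., and Wang, P. (2011). A regularized Hotelling's $T^2$ test for pathway analysis in proteomic studies. *J. Amer. Statist. Assoc.*, 106:1345–1360.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.*, 38:808–835.

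Dereziński, M., Liang, F., Liao, Z., and Mahoney, M. W. (2020). Precise expressions for random projections: low-rank approximation and randomized Newton. *Advances in Neural Information Processing Systems*, 33.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.*, 23:169–192.

LeJeune, D., Patil, P., Javadi, H., Baraniuk, R. G., and Tibshirani, R. J. (2024). Asymptotics of the sketched pseudoinverse. *SIAM J. Math. Data Sci.*, 6. arXiv:2211.03751.

Li, H., Aue, A., Paul, D., Peng, J., and Wang, P. (2020). An adaptable generalization of Hotelling's $T^2$ test in high dimension. *Ann. Statist.*, 48:1815–1847.

Lopes, M. E., Jacob, L., and Wainwright, M. J. (2011). A more powerful two-sample test in high dimensions using random projection. *Advances in Neural Information Processing Systems*, 24. arXiv:1108.2401.

Marchenko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sbornik*, 1:457–483.

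Nourdin, I. and Peccati, G. (2012). *Normal Approximations with Malliavin Calculus*. Cambridge University Press.

Srivastava, R. (2026). P-RAPTT: a correction to RAPTT via permutation calibration. arXiv:2612.30460.

Srivastava, R., Li, P., and Ruppert, D. (2016). RAPTT: an exact two-sample test in high dimensions using random projections. *J. Comput. Graph. Statist.*, 25:954–970. arXiv:1405.1792.

Thulin, M. (2014). A high-dimensional two-sample test for the mean using random subspaces. *Comput. Statist. Data Anal.*, 74:26–38.
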